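\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\numberwithin{equation}{section}

\title{Fractional Spectral Powers: A Proof with One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon$^p$ is an optimizer, due to Dong and Sawin, that turns a gradient
$USV^\top$ into the update $US^pV^\top$ by matrix multiplications. It rests
on their theorem that, for each rational $p\in(0,1)$, iterating a suitable
odd polynomial $f(x,y)$ from $x=y$ computes $y^p$ for all $y\in(0,1]$. We
prove this theorem in a few lines, by bounding one derivative of one
polynomial. The proof has no cases and no lemmas, and it also gives a
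geometric error bound. By a separate argument, we find exactly which step
sizes make the basic Muon$^p$ recurrence converge.
\end{abstract}

\section{Introduction}

Several optimizers for neural networks act on the singular values of a
gradient matrix $G=USV^\top$. Muon \cite{Jordan} sends them towards $1$ by
iterating an odd polynomial, which can be done without computing an SVD.
Muon$^p$ \cite{DS} raises them to a rational power $p\in(0,1)$ by iterating
an odd polynomial in two variables. The main theorem of Dong and Sawin
\cite[Theorem 2.4]{DS} says that such a polynomial always exists.

Their proof traps a monotone sequence, identifies its limit, and checks the
required inequalities for two constructions, chosen by the parities of the
numerator and denominator of $p$. How much of this is needed?

We show that one application of the mean value theorem is enough. Write
$p=a/b$ with $a$ and $b$ both \emph{even}. The polynomial $x+y(y^a-x^b)/b$
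is odd, it fixes $x=y^p$, and on $[y,1]$ its derivative in $x$ lies between
$0$ and $1-y^b$. So it contracts that interval to $y^p$.

Up to the value of a constant, this polynomial is one of the two used by Dong
and Sawin, and the derivative test for a contraction is classical. Our
contribution is the observation that this test, applied on $[y,1]$, replaces
the whole of their argument.

\paragraph{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the existence theorem for
every rational $p\in(0,1)$ (Theorem~\ref{main}).
\item The same proof gives an explicit error bound, which carries over to
matrices (Corollary~\ref{matrix}).
\item Independently, we show that $x\mapsto x+c(y^a-x^b)$, with $c>0$,
computes $y^{a/b}$ on $(0,1]$ exactly when $c\le 2/b$ (Theorem~\ref{sharp}).
\end{itemize}

\section{Fractional spectral powers by contraction}

\paragraph{The computational problem:}
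Call a real polynomial $f$ \emph{odd} if $f(-x,-y)=-f(x,y)$, that is, if all
its monomials have odd total degree. Oddness is what lets a scalar recurrence
act on singular values through matrix products. Given a singular value
$y\in(0,1]$, the recurrence is
\begin{equation}\label{recurrence}
x_0=y,\qquad x_{n+1}=f(x_n,y)\quad(n\ge0),
\end{equation}
and one polynomial $f$ must serve for every $y$.

\begin{theorem}[Existence of odd recurrences; Dong and Sawin]\label{main}
For each rational $p\in(0,1)$ there is an odd polynomial $f(x,y)$ for which
the sequence \eqref{recurrence} converges to $y^p$ for every $y\in(0,1]$.
\end{theorem}

\paragraph{Review of the earlier proof:}
Dong and Sawin first reduce the theorem to the fixed point equation and the
inequalities $x<f(x,y)<y^p$ for $y\le x<y^p$. The reduction uses an induction,
the convergence of bounded monotone sequences, and a continuity argument that
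rules out every other limit. They then write $p$ in lowest terms and split
into two cases. In each case they choose a polynomial, apply their fixed
point and oddness lemmas, factor $y^p-f(x,y)$, and bound the resulting sum
term by term.

\paragraph{Key idea in the proof of Theorem~\ref{main}.}
The limit is known in advance, so we can measure the distance to it directly.
Each step multiplies $x_n-y^p$ by a value of $\partial f/\partial x$. If those
values lie in $[0,\lambda]$ with $\lambda<1$, then the sequence never
overshoots, it converges, and its limit is $y^p$, all for the same reason.
The complete proof is the first one in Appendix~\ref{proofs}.
Table~\ref{comparison} compares the two arguments.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
 & Dong and Sawin \cite{DS} & This paper\\
\midrule
Constructions & two, according to parity & one\\
Lemmas invoked & two & none\\
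Estimates & a factorization and a termwise bound per case & one derivative bound\\
Existence of the limit & monotone convergence & from the same bound\\
Value of the limit & continuity and contradiction & from the same bound\\
Error after $n$ steps & not stated & at most $(1-y^b)^n$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{main}, with $b$ as in
\eqref{polynomial}.}
\label{comparison}
\end{table}

\section{A single polynomial construction}

\paragraph{The polynomial.}
Doubling numerator and denominator, write $p=a/b$ with $a$ and $b$ positive
even integers, and set
\begin{equation}\label{polynomial}
\boxed{\;f(x,y)=x+\frac{y}{b}\,\bigl(y^a-x^b\bigr).\;}
\end{equation}
The factor $y^a-x^b$ makes $y^p$ a fixed point. The factor $y$ makes $f$ odd.
The factor $1/b$ keeps $\partial f/\partial x$ nonnegative on the unit square.

\paragraph{The matrix iteration.}
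Since $a$ and $b$ are even, \eqref{polynomial} can be written directly in terms
of Gram matrices. This translation is an instance of
\cite[Theorem 2.3]{DS}, and the error bound comes from our proof of
Theorem~\ref{main}.

\begin{corollary}[Error bound for matrices]\label{matrix}
Let $a<b$ be positive even integers and $p=a/b$. Let $G$ be a nonzero real
matrix with compact SVD $USV^\top$, where the diagonal entries of $S$ lie in
$[\sigma,1]$ and $\sigma>0$. Define
\begin{equation}\label{matrix-recurrence}
G_0=G,\qquad
G_{n+1}=G_n+\frac1b\,G\Bigl((G^\top G)^{a/2}-(G_n^\top G_n)^{b/2}\Bigr).
\end{equation}
Then $\|G_n-US^pV^\top\|_{\mathrm{op}}\le(1-\sigma^b)^n$ for all $n\ge1$.
\end{corollary}

\paragraph{Lower degrees.}
Working with one construction loses nothing. If $p=a/b$ with $a$ and $b$ both
odd, we may drop the factor $y$ from \eqref{polynomial}. The result is odd, and
its derivative $1-x^{b-1}$ still lies in $[0,1-y^b]$ for $x\in[y,1]$, so the
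proof is unchanged. In either polynomial we may also replace $1/b$ by any
$c\in(0,1/b]$, which replaces the bound $1-y^b$ by $1-cby^b$. These variants
include every polynomial used in the earlier proof.

\section{Step size analysis}

Nothing in this section is needed for Theorem~\ref{main}. For odd $a$ and $b$,
Dong and Sawin run their experiments with
\begin{equation}\label{constant-step}
f(x,y)=x+c\,(y^a-x^b).
\end{equation}
They prove convergence from $x_0=y$ for $0<c<1/b$ and local attraction for
$0<c<2/b$, and they report that the larger steps work better in practice.
Large steps can overshoot $y^{a/b}$, so the proof of Theorem~\ref{main} does
not apply to them. However, the residual $|y^a-x_n^b|$ still decreases, and
this gives the exact range.

\begin{theorem}[Exact range of step sizes]\label{sharp}
Let $a<b$ be positive integers, let $c>0$, and define $f$ by
\eqref{constant-step}. The sequence \eqref{recurrence} converges to $y^{a/b}$
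for every $y\in(0,1]$ if and only if $c\le2/b$.
\end{theorem}

In particular, the default choice $p=1/3$, $c=0.66$ of \cite{DS} converges
for every $y\in(0,1]$.

\section{Related work}

\paragraph{Polynomial iterations for roots.}
The closest work is \cite{DS}, which contains the only earlier proof of
Theorem~\ref{main} known to us. The two-variable formulation is theirs, and
so is the use of doubled exponents and a factor $y$ to obtain oddness:
\eqref{polynomial} is their even-case polynomial, with the constant moved to
the endpoint of the open range they allow. For square roots, the recurrence
$x\mapsto x+c(s-x^2)$ is the classical Visser iteration
\cite[Chapter 6]{Higham}. Its case $c=1/2$ is a standard way to approximate
$|t|$ by polynomials \cite[Chapter 7, Exercise 23]{Rudin}, where it is
analyzed by factoring the error.

\paragraph{Convergence tests in one dimension.}
Deducing convergence of a fixed point iteration from the mean value theorem
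is a textbook method \cite[Section 2.2]{BF}. Dong and Sawin also compute
$\partial f/\partial x$, but they evaluate it only at the fixed point, to
obtain local attraction \cite[Lemmas 3.3 and 3.4]{DS}. Our proof of
Theorem~\ref{sharp} is a Lyapunov argument in the spirit of Cull's enveloping
method \cite{Cull}, which compares a map with a decreasing involution. Here
the involution is $x\mapsto(2y^a-x^b)^{1/b}$.

\paragraph{Other ways to compute fractional spectral powers.}
Qi et al.\ \cite{Qi} use coupled Newton--Schulz iterations for particular
exponents. Shumaylov et al.\ \cite{Freon} treat rational exponents with
coupled iterations whose coefficients vary from step to step. Massena,
Friedrich and Serrurier \cite{Massena} combine an estimate of the polar factor
with a binomial series. These methods aim at speed and accuracy, and they do
not have the form \eqref{recurrence} with one fixed polynomial.

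\section{Conclusion}

The existence theorem behind Muon$^p$ follows from one derivative bound on the
interval $[y,1]$, and the same bound controls the error. Our results concern
exact arithmetic, and the error bound is weak for small singular values. It
would be interesting to find the fastest odd recurrence of a given degree,
and to determine how rounding affects it.

\appendix
\section{Appendix}

\subsection{Proofs}\label{proofs}

Theorem~\ref{main} comes first, and its proof can be read on its own.
Corollary~\ref{matrix} and Theorem~\ref{sharp} follow.

\begin{theorem*}[Theorem~\ref{main}, existence of odd recurrences]
For each rational $p\in(0,1)$ there is an odd polynomial $f(x,y)$ for which
the sequence $x_0=y$, $x_{n+1}=f(x_n,y)$ converges to $y^p$ for every
$y\in(0,1]$.
\end{theorem*}

\begin{proof}
Write $p=a/b$ with $a,b$ positive and even, and let $f(x,y)=x+y(y^a-x^b)/b$.
Its monomials have degrees $1$, $a+1$ and $b+1$, so it is odd. Fix
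$y\in(0,1]$. Then $f(y^p,y)=y^p$, the interval $[y,1]$ contains $x_0$ and
$y^p$, and for $x$ in this interval
\[
0\le\frac{\partial f}{\partial x}=1-yx^{b-1}\le1-y^b.
\]
If $x_n\in[y,1]$, the mean value theorem therefore gives
\[
x_{n+1}-y^p=\theta_n\,(x_n-y^p)\qquad\text{with }0\le\theta_n\le1-y^b.
\]
So $x_{n+1}$ lies between $x_n$ and $y^p$, and hence in $[y,1]$. By induction,
$|x_n-y^p|\le(1-y^b)^n\to0$.
\end{proof}

\begin{corollary*}[Corollary~\ref{matrix}, error bound for matrices]
Under the hypotheses of Corollary~\ref{matrix}, the iterates
\eqref{matrix-recurrence} satisfy
$\|G_n-US^pV^\top\|_{\mathrm{op}}\le(1-\sigma^b)^n$ for all $n\ge1$.
\end{corollary*}

\begin{proof}
Suppose $G_n=US_nV^\top$ with $S_n$ diagonal, as holds for $n=0$ with $S_0=S$.
Since $U^\top U=V^\top V=I$, we have $(G^\top G)^{a/2}=VS^aV^\top$ and
$(G_n^\top G_n)^{b/2}=VS_n^bV^\top$. Hence $G_{n+1}=Uf(S_n,S)V^\top$, with $f$
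as in \eqref{polynomial}. Each diagonal entry of $S_n$ thus follows
\eqref{recurrence} for some $y\in[\sigma,1]$, and the previous proof gives
$\|G_n-US^pV^\top\|_{\mathrm{op}}=\|S_n-S^p\|_{\mathrm{op}}\le(1-\sigma^b)^n$.
\end{proof}

\begin{theorem*}[Theorem~\ref{sharp}, exact range of step sizes]
Let $a<b$ be positive integers and $c>0$. The sequence $x_0=y$,
$x_{n+1}=x_n+c(y^a-x_n^b)$ converges to $y^{a/b}$ for every $y\in(0,1]$ if and
only if $c\le2/b$.
\end{theorem*}

\begin{proof}
For $y\in(0,1]$ put $s=y^a$, $F(x)=x+c(s-x^b)$ and $R(x)=|s-x^b|$.

Suppose $c\le2/b$. The compact interval $K=\{x\ge0:R(x)\le s\}$ contains
$x_0$, because $0<y^b\le s$. Let $x\in K$ and $e=R(x)$. If $e=0$, then
$F(x)=x$. If $e>0$, then $x$ is an endpoint of
\[
J=\bigl[(s-e)^{1/b},\,(s+e)^{1/b}\bigr]\subseteq K,
\]
and $F$ moves it a distance $ce$ towards the other endpoint. The function
$t^{1/b-1}$ is strictly convex on $(0,\infty)$, so for $t\ne s$ it lies
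strictly above its tangent line at $s$. Since $s\le1$, the length of $J$ is
\[
\frac1b\int_{s-e}^{s+e}t^{1/b-1}\,dt
\;>\;\frac{2e}{b}\,s^{1/b-1}\;\ge\;\frac{2e}{b}\;\ge\;ce.
\]
So $F(x)$ is an interior point of $J$, and $R(F(x))<R(x)$. It follows that
$x_n$ stays in $K$ and that $R(x_n)$ is nonincreasing, with some limit $\ell$.
A subsequential limit $z\in K$ of $(x_n)$ satisfies $R(z)=R(F(z))=\ell$ by
continuity, which forces $\ell=0$. Thus $x_n^b\to y^a$, and
$x_n\to y^{a/b}$ because $x_n\ge0$.

Now suppose $c>2/b$, and write $r=y^{a/b}$. For all $y$ close enough to $1$ we
have $F'(r)=1-cbr^{b-1}<-1$, so $|F(x)-r|\ge|x-r|$ for $x$ near $r$. If
$x_n\to r$ for such a $y$, then $|x_n-r|$ is eventually nondecreasing and tends
to $0$, so $x_n=r$ for some $n$. But $x_n=P_n(y)$ for a polynomial $P_n$, and
$P_n(y)^b-y^a$ is not the zero polynomial, since $b$ does not divide $a$. Hence
for each $n$ only finitely many $y$ satisfy $x_n=r$. Convergence to $y^{a/b}$
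therefore fails for all but countably many $y$ near $1$.
\end{proof}

\end{document}
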